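# One Semidefinite Cut of Bounded Order Enforces Most of a Linear Matrix Inequality in Few Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting plane methods replace a large linear matrix inequality by small compressions of it. We show that a strictly feasible homogeneous inequality in $k$ variables, of any order $r$, has a compression of order $O((2/\eta)^{k2^k})$ whose solutions violate the original inequality in at most $\eta r$ eigenvalues. The bound involves neither $r$ nor any tolerance or condition number, and the compression can be found by linear algebra and random sampling. This extends the epsilon-net theorem from linear inequalities to matrix inequalities. Finitely many linear cuts cannot do the same in general, and the order must be exponential in $k$ when $\eta$ is a small multiple of $k^{-3}$. We also determine the worst-case number of linear cuts needed to approximate the feasible cone in distance, up to a constant in the exponent and a factor $O(k^2)$. Both results apply to the cone of tangents of a semidefinite program.

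**Keywords:** Semidefinite programming, cutting plane methods, cone of tangents, epsilon-nets, inertia, polyhedral approximation.

## 1 Introduction

A semidefinite constraint $S(y)\succeq 0$ implies $D^TS(y)D\succeq0$ for every matrix $D$. Cutting plane methods work with a few of these consequences. If $D$ has one column then the cut is linear; see Krishnan and Mitchell [17] and, for recent work, Günlük et al. [11]. Matrices with several columns give the nonpolyhedral cuts of Oskoorouchi and Goffin [19] and of the spectral bundle method of Helmberg and Rendl [14].

Krishnan and Mitchell [17] studied the cuts available at a point where the slack matrix has nullity $r$. They showed that one cut of order $r$ describes the cone of tangents exactly, and suggested using fewer columns when $r$ is large. They closed by asking for a set of cuts that together approximate this cone well. We answer this question for two measures of approximation.

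The first measure is the number of eigenvalues that can still be negative. For linear inequalities it is well understood. Among any $r$ linear inequalities in $k$ variables there are $O(k\eta^{-1}\log(2/\eta))$ whose solutions violate at most $\eta r$ of the others. This is the epsilon-net theorem of Haussler and Welzl [12], and sampling of this kind underlies Clarkson's algorithm [6]. Sampling also applies to families of separate convex constraints [5]. However, a single dense matrix inequality offers no list of constraints to sample. The small sets of cuts that come from Pataki's rank bound [17, 20] serve only one objective function. As far as we know, no net theorem has been available for general matrix inequalities.

Our main result is such a theorem. In §3 we diagonalize a strictly feasible pencil by a polynomial congruence in which all but a small fraction of the columns have degree bounded independently of $r$. This supplies scalar constraints that can be sampled. In §4 we deduce that one cut, of order depending only on $k$ and $\eta$, leaves at most $\eta r$ negative eigenvalues. We also show that the eigenvalue distribution of any symmetric pencil is uniformly within $\eta$ of a semialgebraic function whose complexity depends only on $k$ and $\eta$. Examples and a lower bound are given in §5.

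The diagonalization combines Gram–Schmidt orthogonalization with the counting argument of Siegel's lemma. Related ideas give orthogonal bases of small height over number fields [8], and constant vectors that are orthogonal for several quadratic forms at once [16]. Polynomial congruences to diagonal form are also known [23], with degrees that grow with the order. The new point is the bound on the degrees.

The second measure, treated in §6, is the factor $1+\epsilon$ by which a base of the cone must be dilated to contain the relaxation. For $\min(k,r)\ge3$, the worst-case number of linear cuts is $(1+1/\epsilon)^{\Theta(\min(k,r))}$, up to a factor $O(k^2)$. For $\epsilon$ between $1$ and a small multiple of $\min(k,r)$, we determine within a fixed power the order at which nonpolyhedral cuts begin to do substantially better. Earlier bounds concern the full semidefinite cone, where $k$ is about $r^2/2$ [1, 7, 25].

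It should be stressed that these results are theoretical. The net in §4 is smaller than the original inequality only when the order is far larger than the number of variables. It also controls the number of negative eigenvalues, and not their size.

**Notation:** The symmetric matrices of order $r$ form the space $\mathcal S^r$. The Euclidean norm of a vector is $|x|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A *form* is a homogeneous polynomial. Logarithms are natural. The letter $c$ denotes positive absolute constants, and constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

## 2 Cuts and the cone of tangents

Consider the semidefinite program

$$\max\ b^Ty\quad\text{subject to}\quad S(y):=C-\sum_{i=1}^k y_iA_i\succeq0,\qquad (SDD)$$

with $C,A_i\in\mathcal S^n$. Suppose for the moment, as in [17], that $I$ is a linear combination of the $A_i$. Let the $r$ columns of $Q$ be a basis for the nullspace of the slack matrix at a boundary point. By [17, Theorem 11], the cone of tangents there is

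$$T=\{y\in\mathbb R^k: B(y)\succeq0\},\qquad B(y)=\sum_{i=1}^k y_iB_i, \tag{1}$$

where $B_i=-Q^TA_iQ\in\mathcal S^r$. We call $B$ a *pencil* with $k$ variables and order $r$. The only property that we use is the following.

**Assumption 1** *There is a vector $w$ with $B(w)\succ0$.*

Up to congruence, every such pencil arises from a cone of tangents: take $C=0$ and consider the origin.

A *cut of order $m$* is a constraint $D^TB(y)D\succeq0$ with $D\in\mathbb R^{r\times m}$. A *linear cut* has order one. Let $\nu(y)$ be the number of negative eigenvalues of $B(y)$.

**Definition 1** *A set of cuts is an $\eta$-net if every $y$ that satisfies them has $\nu(y)\le\eta r$.*

Placing several matrices $D$ side by side gives one cut that implies all of theirs. It is therefore enough to look for nets consisting of a single cut.

We use the following standard form of the sampling theorems.

**Lemma 1** *Let $R_y$, $y\in\mathbb R^k$, be events in a probability space $\Omega$. Suppose that, for each $\omega\in\Omega$, whether $\omega\in R_y$ is determined by the signs at $y$ of at most $\Delta$ polynomials of degree at most $\Delta$. Let $0<\delta\le1$. Each of the following holds with probability at least $1/2$.*

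*(a) An independent sample of size $O(k\log(2\Delta)\,\delta^{-1}\log(2/\delta))$ meets every $R_y$ of probability at least $\delta$.*

*(b) An independent sample of a size depending only on $k,\Delta,\delta$ estimates the probability of every $R_y$ within $\delta$.*

**Proof:** By Warren's bound [27], in the version of [9], the events cut out at most $(22\Delta^2v/k)^k$ subsets of any $v\ge k$ points. Their Vapnik–Chervonenkis dimension is therefore $O(k\log(2\Delta))$. Now (a) follows from [4, 12] and (b) from [26]. □

Our families of events are finite or semialgebraic, so no questions of measurability arise. We also need a bound on spherical caps. For $\theta$ uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, and $0\le h\le1$,

$$\Pr[\theta_1\ge h]\le(1-h^2)^{(n-1)/2}. \tag{2}$$

This holds because the convex hull of the cap lies in a ball of radius $\sqrt{1-h^2}$, and surface area is monotone on convex sets.

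## 3 Diagonalizing a pencil with forms of bounded degree

A pencil usually cannot be diagonalized by a constant congruence. Gaussian elimination gives a polynomial congruence whose $j$th column has degree $j-1$. We show that the degree can instead be bounded in terms of $k$ and the fraction of columns that remain.

**Theorem 1** *Let $B$ satisfy Assumption 1. There are nonzero vectors $u_1(y),\dots,u_r(y)$, where the entries of $u_j$ are forms of degree $p_j$, such that*

$$u_i(y)^TB(y)u_j(y)\equiv0\quad(i\ne j),\qquad p_j+1\le\Big(\frac r{r-j+1}\Big)^{2^{k-1}}. \tag{3}$$

*None of the forms $q_j=u_j^TBu_j$ vanishes identically. At every $y$ where all $q_j(y)$ are nonzero,*

$$\nu(y)=|\{j:q_j(y)<0\}|. \tag{4}$$

**Proof:** We fix the degrees first. Put $\kappa=2^{k-1}-1$, and for $j=0,\dots,r-1$ define recursively

$$x_j=\frac{\kappa}{r-j}\sum_{i=1}^j(p_i+1),\qquad p_{j+1}=\lfloor x_j\rfloor.$$

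Both sequences are nondecreasing, and $x_0=0$.

Suppose that $u_1,\dots,u_j$ have been chosen, with $j<r$, and write $p=p_{j+1}$. The forms of degree $p$ make up a space of dimension $H(p)=\binom{p+k-1}{k-1}$. A vector $u$ of such forms thus has $rH(p)$ coefficients. The identity $u_i^TBu\equiv0$ imposes $H(p+p_i+1)$ homogeneous linear equations on them. We have

$$\frac{H(p+p_i+1)}{H(p)}=\prod_{l=1}^{k-1}\Big(1+\frac{p_i+1}{p+l}\Big)\le\Big(1+\frac{p_i+1}{p+1}\Big)^{k-1}\le1+\kappa\,\frac{p_i+1}{p+1}.$$

The last step uses $p_i\le p$ and the convexity of $(1+x)^{k-1}$ on $[0,1]$. Summing over $i\le j$, the number of equations is at most

$$H(p)\Big(j+(r-j)\frac{x_j}{p+1}\Big)<rH(p),$$

since $x_j<p+1$. There is therefore a nonzero solution, which we take as $u_{j+1}$.

Next we bound the degrees. For $j\le r-2$,

$$(r-j-1)x_{j+1}=(r-j)x_j+\kappa(p_{j+1}+1)\le(r-j)x_j+\kappa(x_j+1).$$

Bernoulli's inequality then gives

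$$\frac{x_{j+1}+1}{x_j+1}\le1+\frac{\kappa+1}{r-j-1}\le\Big(\frac{r-j}{r-j-1}\Big)^{\kappa+1}.$$

The product telescopes to $x_j+1\le(r/(r-j))^{\kappa+1}$, which proves (3).

By Assumption 1, $B(y)\succ0$ on a nonempty open set. The vector $u_j$ is nonzero somewhere in this set, and $q_j$ is positive there. Finally, let $U(y)$ have columns $u_j(y)$, so that $U^TBU=\mathrm{Diag}(q_1,\dots,q_r)$. If no $q_j(y)$ is zero then $U(y)$ is nonsingular, and (4) is Sylvester's law of inertia. □

We call $y$ *generic* if all $q_j(y)$ are nonzero. The generic points form an open dense set.

## 4 A net of bounded order

### 4.1 Constructing the cut

Each inequality $q_j(y)\ge0$ is valid for $T$, but it need not be convex. It is implied, however, by the cut whose columns are the coefficient vectors of $u_j$. If $u_j$ has low degree then this cut is small.

**Theorem 2** *Let $B$ satisfy Assumption 1, let $0<\eta\le1$, and put $M=(2/\eta)^{k2^k}$. There is a cut of order $O(M)$ that is an $\eta$-net. A randomized algorithm finds such a cut with probability at least $1/2$, using $O(r^4M^2)$ exact arithmetic operations and comparisons.*

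**Proof:** For $k=1$, any nonzero column describes $T$ exactly. Let $k\ge2$, and put

$$t=r-\lfloor\eta r/2\rfloor,\qquad P=(2/\eta)^{2^{k-1}}.$$

Since $r-t+1>\eta r/2$, Theorem 1 gives $p_j+1\le P$ for all $j\le t$. Hence $q_1,\dots,q_t$ have degree less than $2P$.

Give $\{1,\dots,t\}$ the uniform distribution, and let $R_y=\{j\le t:q_j(y)<0\}$. Draw a sample $J$ of size

$$s=O\big(k2^k\eta^{-1}\log^2(2/\eta)\big).$$

By Lemma 1(a), with probability at least $1/2$ it meets every $R_y$ with $|R_y|\ge\eta t/2$. Suppose that it does. Let the columns of $D$ be the coefficient vectors of the $u_j$ with $j\in J$, and let

$$T_D=\{y:D^TB(y)D\succeq0\}.$$

Take a generic $y\in T_D$. For $j\in J$, the vector $u_j(y)$ lies in the range of $D$, so $q_j(y)\ge0$. Thus $J$ misses $R_y$, and $|R_y|<\eta t/2$. By (4),

$$\nu(y)\le|R_y|+(r-t)\le\eta r.$$

The set $T_D$ is convex and contains $T$, which has nonempty interior. Its generic points are therefore dense in it. The set $\{y:\nu(y)\le\eta r\}$ is closed, so it contains all of $T_D$. Thus the cut is an $\eta$-net.

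Each sampled $u_j$ has $H(p_j)\le P^{k-1}$ coefficient vectors. Writing $x=2/\eta\ge2$, we have $s=O(x^{2k+2})$. Since $2k+2+(k-1)2^{k-1}\le k2^k$ for $k\ge2$, the order is at most $sP^{k-1}=O(M)$.

Each of $u_1,\dots,u_t$ is a null vector of an underdetermined system with at most $rP^{k-1}$ unknowns. Forming and solving these systems takes $O(r^4P^{3k})=O(r^4M^2)$ operations. □

No norm appears in the proof. In particular, a negative eigenvalue is counted however close it is to zero.

### 4.2 The complexity of nearly satisfying a semidefinite program

Theorem 2 also applies to the whole feasible region of $(SDD)$, and here no assumption is needed.

**Theorem 3** *Let $C,A_1,\dots,A_k\in\mathcal S^n$ be arbitrary.*

*(a) For $0<\eta\le1$ there is a matrix $D$ with $O((2/\eta)^{(k+2)2^{k+2}})$ columns such that $S(y)$ has at most $\eta n$ negative eigenvalues whenever $D^TS(y)D\succeq0$.*

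*(b) For each $k$ there are $\gamma>0$ and a randomized algorithm that, given the data and a number $\beta$, uses $O_k(n^5)$ exact arithmetic operations and comparisons and makes one of two reports:*

1. *No feasible point of $(SDD)$ has $b^Ty\ge\beta$.*
2. *For some $y$ with $b^Ty\ge\beta$, the matrix $S(y)$ has at most $2n^{1-\gamma}$ negative eigenvalues.*

*The first report is always correct, and the probability of an incorrect report is at most $1/2$.*

**Proof:** The pencil $y_0C-\sum_iy_iA_i+y_{k+1}I$ satisfies Assumption 1. Apply Theorem 2 to it, and then set $y_0=1$ and $y_{k+1}=0$. This gives (a).

For (b), take $\eta=\min(1,2n^{-\gamma})$ and construct $D$, with $m$ columns. The condition $D^TS(y)D\succeq0$ is expressed by the signs of the coefficients of the characteristic polynomial. These are $m$ polynomials of degree at most $m$ in $k$ variables. Their consistency with $b^Ty\ge\beta$ can be decided in $(m+1)^{O(k)}$ operations [22]. Make the first report if they are inconsistent, and the second otherwise. For sufficiently small $\gamma$, depending only on $k$, the total work is $O_k(n^5)$. □

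The exact feasibility test of Porkolab and Khachiyan [21] takes $n^{O(k)}$ operations. In (b) the exponent of $n$ does not depend on $k$, at the price of a sublinear number of negative eigenvalues. Unlike the usual bounds for cutting plane and interior point methods, the count does not depend on the magnitude or conditioning of the data.

### 4.3 The distribution of the eigenvalues

The same forms describe the whole spectrum, including its behavior far from the feasible region.

**Theorem 4** *Let $A_1,\dots,A_k\in\mathcal S^r$ be arbitrary, and let $F(y,\lambda)$ be the fraction of the eigenvalues of $\sum_iy_iA_i$ that are less than $\lambda$. For $0<\eta\le1$ there is a semialgebraic function $\phi$ with*

$$|F(y,\lambda)-\phi(y,\lambda)|\le\eta\quad\text{for all }(y,\lambda)\in\mathbb R^{k+1}.$$

*The number and degrees of the polynomials defining $\phi$ are bounded in terms of $k$ and $\eta$ alone.*

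**Proof:** Put $z=(y,\lambda)$ and $B(z)=\sum_iy_iA_i-\lambda I$. This pencil satisfies Assumption 1, and $F=\nu/r$. Define $t$ and $R_z$ as in the proof of Theorem 2. At generic points, (4) shows that $|R_z|/t$ is within $(r-t)/r\le\eta/2$ of $F(z)$.

Choose a sample as in Lemma 1(b), with $\delta=\eta/2$. Let $f(z)$ be the fraction of the sampled forms that are negative at $z$. Then $|f-F|\le\eta$ at all generic points.

Define $\phi(z)$ as the lower limit of $f(z')$ as $z'\to z$ through points where no sampled form vanishes. Since $f$ is locally constant at such points, we get the same limit using only generic $z'$. The corresponding lower limit of $F$ is $F(z)$. Indeed, $\nu$ is lower semicontinuous, and $\nu(z+w)\le\nu(z)$ for every $w$ in the open cone where $B(w)\succ0$. Hence $|\phi-F|\le\eta$ everywhere.

The function $\phi$ is defined by a first-order formula in boundedly many polynomials of bounded degree. Quantifier elimination [22] completes the proof. □

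## 5 Examples and a lower bound

The first example shows that nonpolyhedral cuts are essential.

**Example 1** Let $r$ be even, and let $B(y)$ consist of $r/2$ diagonal copies of

$$\begin{bmatrix}y_1+y_2&y_3\\ y_3&y_1-y_2\end{bmatrix}.$$

Here $T$ is a circular cone, and $\nu(y)\ge r/2$ at every point outside it. For $\eta<1/2$, an $\eta$-net must describe $T$ exactly. No finite set of linear cuts does so, whereas one cut of order two does.

The second shows that it is not enough to keep some columns of an arbitrary basis of the nullspace.

**Example 2** Let $B(y)$ have diagonal blocks $y_1I_{r/2}$ and $y_2I_{r/2}$. A generic matrix $D$ with at most $r/2$ columns has an upper half of full column rank. Its cut is then satisfied by $y=(1,-\tau)$ for small $\tau>0$, although $\nu(y)=r/2$.

For diagonal pencils, a net of order $O(k\eta^{-1}\log(2/\eta))$ exists. In general no bound polynomial in both $k$ and $1/\eta$ is possible.

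**Theorem 5** *There is an absolute constant $c>0$ with the following property. For all integers $k,\rho\ge2$ and all $0<\eta\le c\,k^{-3}\rho^{-9}$, some pencil with $k+1$ variables satisfies Assumption 1 and has no $\eta$-net of total order less than $\rho^{(k-1)/2}/6$.*

We use two published results. Let $W_p$ be the Chebyshev polynomial defined by $W_p(2\cos\varphi)=\sum_{l=0}^p\cos((p-2l)\varphi)$. Let $s_1,\dots,s_k$ be free standard semicircular operators, and write $s(\theta)=\sum_i\theta_is_i$.

- For unit vectors $\theta^j$, the Haagerup–Bożejko inequality (see [3]) gives
$$\Big\|\sum_ja_jW_p(s(\theta^j))\Big\|\le(p+1)\Big|\sum_ja_j(\theta^j)^{\otimes p}\Big|.$$
- Let $G_1,\dots,G_k$ be independent matrices of order $r$ from the Gaussian orthogonal ensemble, scaled to have limiting spectrum $[-2,2]$. The norm of any fixed polynomial in the $G_i$ converges almost surely, as $r\to\infty$, to the norm of that polynomial in the $s_i$ [24].

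**Proof of Theorem 5:** Take a maximal set of unit vectors in $\mathbb R^k$ whose inner products have absolute value at most $\sqrt{1-\rho^{-2}}$. The corresponding pairs of caps cover the sphere, so by (2) the set has at least $L=\lceil\rho^{k-1}/2\rceil$ members. Keep $\theta^1,\dots,\theta^L$, and put $p=2k\rho^3$. For $i\ne j$,

$$|\langle\theta^i,\theta^j\rangle|^p\le\exp(-k\rho)\le1/L.$$

It follows that $|\sum_ja_j(\theta^j)^{\otimes p}|\le\sqrt2\,|a|$.

Write $G(z)=\sum_iz_iG_i$ and $Y_j=W_p(G(\theta^j))$. Apply the two results above to rational vectors $a$. Convergence of seminorms on these vectors is uniform on the unit sphere of $\mathbb R^L$. So, almost surely, for large $r$,

$$\Big\|\sum_ja_jY_j\Big\|\le2(p+1)|a|\quad\text{for all }a.$$

Hence $\sum_j(u^TY_jv)^2\le4(p+1)^2$ for all unit vectors $u,v$. Every $D$ with $m$ orthonormal columns therefore satisfies

$$\sum_{j=1}^L\|D^TY_jD\|_F^2\le4m^2(p+1)^2. \tag{5}$$

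Take the pencil $B(t,z)=tI-G(z)$, and put $\bar t=2-1/(2p^2)$. The semicircle law gives the interval $(\bar t,2]$ a mass of at least a constant times $p^{-3}$. If $c$ is small and $r$ is large, then $\nu(\bar t,\theta^j)>\eta r$ for every $j$.

Suppose that $D$ gives an $\eta$-net. We may assume that its columns are orthonormal. For each $j$, its range contains a unit vector $u$ with $u^TG(\theta^j)u>\bar t$. Since $1-\cos l\varphi\le l^2(1-\cos\varphi)$ for integers $l$,

$$W_p(x)\ge(p+1)\big(1-p^2(2-x)/2\big)\quad\text{on }[-2,2].$$

As $\|G(\theta^j)\|\to2$, this holds on the spectrum of $G(\theta^j)$ up to an error of $(p+1)/4$ when $r$ is large. Thus $u^TY_ju\ge(p+1)/2$. Comparison with (5) gives $m\ge\sqrt L/4\ge\rho^{(k-1)/2}/6$. □

## 6 Approximating the cone in distance

In this section $B$ satisfies Assumption 1 and is injective, so that $T$ contains no line. We are also given a linear functional $\ell$ that is positive on $T\setminus\{0\}$. It defines the compact base $K=\{y\in T:\ell(y)=1\}$.

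**Definition 2** *A cone $\Gamma\supseteq T$ has error at most $\epsilon$ if there is a point $w\in K$ with*

$$y+\epsilon\,\ell(y)w\in T\quad\text{for all }y\in\Gamma. \tag{6}$$

On the hyperplane $\ell=1$, this says that $\Gamma$ lies in $w+(1+\epsilon)(K-w)$. Let $N_m(k,r,\epsilon)$ be the least $N$ such that $N$ cuts of order at most $m$ can achieve error at most $\epsilon$, for every such $B$ and $\ell$ with at most $k$ variables and order at most $r$. Throughout, $\mu=\min(k,r)$.

Our lower bounds rest on the observation that a coarse approximation of a product of cones contains a fine approximation of one factor.

**Lemma 2** *Let $E$ be the unit ball of a norm $\|\cdot\|_E$. Let*

$$T=\{(t_a,z_a)_{a=1}^J:\|z_a\|_E\le t_a\text{ for all }a\},\qquad \ell=\sum_at_a.$$

*Suppose that $\Gamma\supseteq T$ has error at most $\epsilon$. Let $\Gamma_a$ be the set of $z$ for which the point with $a$th component $(1,z)$, and all other components zero, lies in $\Gamma$. Then $E\subseteq\Gamma_a\subseteq(1+2\epsilon/J)E$ for some $a$.*

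**Proof:** Write $w=(\tau_a,w_a)_a$ and choose $a$ with $\tau_a\le1/J$. For $z\in\Gamma_a$, condition (6) gives $\|z+\epsilon w_a\|_E\le1+\epsilon\tau_a$. Since $\|w_a\|_E\le\tau_a$, we get $\|z\|_E\le1+2\epsilon/J$. The other inclusion follows from $T\subseteq\Gamma$. □

The upper bounds use a known estimate; see [13] for a better constant.

**Lemma 3** *If $Y\ne0$ is symmetric and $g$ is a standard Gaussian vector, then $\Pr[g^TYg<\mathrm{tr}\,Y]\ge1/60$.*

**Proof:** Diagonalizing $Y$ shows that $Z=g^TYg-\mathrm{tr}\,Y$ has $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. Hölder's inequality gives $(\mathbb E|Z|)^2\ge\mathbb EZ^2/15$. Since $\mathbb EZ=0$, we also have $(\mathbb E|Z|)^2\le4\,\mathbb EZ^2\cdot\Pr[Z<0]$. □

### 6.1 Linear cuts

**Theorem 6** *For $\mu\ge3$ and every $\epsilon>0$,*

$$(1+1/\epsilon)^{\mu/140}\le N_1(k,r,\epsilon)=O\big(k^2(1+1/\epsilon)^{2\mu}\big).$$

The upper bound in terms of $k$ is the argument of Naszódi [18]. The one in terms of $r$ uses random cuts, as Aubrun and Szarek [1] do for the full cone. The lower bound is classical for bounded $\epsilon$, and the new case is that of large $\epsilon$.

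**Proof:** Once $w$ is chosen, call $y$ *bad* if $y+\epsilon\ell(y)w\notin T$. We must cut off every bad point.

*The bound in terms of $r$.* Let $w$ maximize $\det B$ on $K$. After a congruence, $B(w)=I$, and the optimality condition gives $\ell(y)=\mathrm{tr}\,B(y)/r$. Let $y$ be bad, let $Y=B(y)$, and let $g$ be a standard Gaussian vector. We claim that

$$\Pr[g^TYg<0]\ge c\,(1+1/\epsilon)^{-3r/2}. \tag{7}$$

If $\mathrm{tr}\,Y\le0$, this follows from Lemma 3. Otherwise the least eigenvalue $-\lambda$ of $Y$ has $\lambda>\epsilon\,\mathrm{tr}\,Y/r$. In an eigenbasis,

$$g^TYg=-\lambda g_1^2+Z,\qquad 0<\mathbb EZ=\mathrm{tr}\,Y+\lambda<\lambda(1+r/\epsilon), \tag{8}$$

where $Z$ is a quadratic form in $g'=(g_2,\dots,g_r)$.

Put $\sigma^2=\epsilon/(1+\epsilon)$. The density of $g'$ is at least $\sigma^r$ times that of $\sigma g'$. Lemma 3 therefore gives $\Pr[Z\le\sigma^2\mathbb EZ]\ge\sigma^r/60$. Independently, $g_1^2\ge1+r/(1+\epsilon)$ with probability at least $c\exp(-r/(1+\epsilon))\ge c(1+1/\epsilon)^{-r}$. Together the two events make $g^TYg$ negative, which proves (7). By Lemma 1(a), $O(k(1+1/\epsilon)^{2r})$ linear cuts suffice.

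*The bound in terms of $k$.* Let $T^*$ be the cone of linear functionals that are nonnegative on $T$. Take $w$ to be the Santaló point of $K$, so that $\ell$ is the centroid of $\Pi=\{v\in T^*:v(w)=1\}$.

If $y$ is bad, some $v_0\in\Pi$ has $v_0(y)+\epsilon\ell(y)<0$. By Grünbaum's inequality [10], the points $v\in\Pi$ with $v(y)\le\ell(y)$ occupy at least a third of its volume. The map $v\mapsto(v_0+\epsilon v)/(1+\epsilon)$ sends them to points of $\Pi$ that are negative at $y$. These occupy a fraction at least $\frac13(1+1/\epsilon)^{-k}$ of $\Pi$.

By Lemma 1(a), $O(k(1+1/\epsilon)^{2k})$ members of $\Pi$ cut off all bad points. The set $\Pi$ is the convex hull of the functionals $d^TB(\cdot)d$ with $d^TB(w)d=1$. By Carathéodory's theorem, each member is implied by $k$ linear cuts.

*The lower bound.* Put $J=\lceil\epsilon\rceil$. If $\mu<3J$ then $\epsilon>1$ and $\mu<6\epsilon$. The claimed bound is then less than $2$, and $N_1\ge2$ trivially.

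Otherwise put $n=\lfloor\mu/J\rfloor-1$, so that $n-1\ge\mu/(4J)$. The cone $|z|\le t$, $z\in\mathbb R^n$, is described by

$$\begin{bmatrix}t&z^T\\ z&tI_n\end{bmatrix}\succeq0.$$

The product of $J$ copies has at most $\mu$ variables and order at most $\mu$. Suppose that $N$ valid linear inequalities give error at most $\epsilon$, and put $\delta=\epsilon/J\le\min(1,\epsilon)$.

By Lemma 2, a polytope with at most $N$ facets contains the unit ball and lies in the ball of radius $1+2\delta$. The caps with $h=1/(1+2\delta)$ around its facet normals cover the sphere. So (2) gives

$$N\ge\Big(1+\frac1{4\delta(1+\delta)}\Big)^{(n-1)/2}\ge\Big(1+\frac1{8\min(1,\epsilon)}\Big)^{\mu/(8J)}.$$

For $\epsilon\le1$ this is at least $(1+1/\epsilon)^{\mu/64}$. For $\epsilon>1$ it is at least $(9/8)^{\mu/(16\epsilon)}\ge(1+1/\epsilon)^{\mu/140}$. □

The lower bound has a consequence for general convex bodies.

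**Corollary 1** *For $n\ge2$ and $\lambda>1$ there is a convex body $K\subset\mathbb R^n$ such that every polytope $P$ with $K\subseteq P\subseteq w+\lambda(K-w)$, for any point $w$, has at least $\exp(n/(140\lambda))$ facets.*

**Proof:** The inclusions force $w\in K$. Use the preceding argument with $\mu=n+1$ and $\epsilon=\lambda-1$. Adding half-lines as further factors brings the base to dimension $n$ and does not affect Lemma 2. Finally, $1+1/\epsilon\ge\exp(1/\lambda)$. □

Thus polynomially many facets cannot guarantee a factor of smaller order than $n/\log n$, and Theorem 6 shows that this order is attained. For symmetric bodies the factor is about $\sqrt n$ [2]. Huang and Rudelson [15] obtained the order $n/\log n$ when the center is required to be the centroid. In Corollary 1 the center is free.

### 6.2 Nonpolyhedral cuts

**Theorem 7** *There is an absolute constant $c>0$ with the following property. Let $1\le\epsilon\le c\mu$, and put $\beta=\min(r/\epsilon,\exp(k/\epsilon))$. Then*

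$$N_m(k,r,\epsilon)\ge\exp(c\mu/\epsilon)\ \text{ if }m\le\beta^c,\qquad N_m(k,r,\epsilon)=O(k^2)\ \text{ if }m\ge\beta^2.$$

**Proof:** We start with the upper bound. If $\beta=\exp(k/\epsilon)$, Theorem 6 gives $O(k^2\beta^2)$ linear cuts, and we merge them in groups of $m$.

If $\beta=r/\epsilon$, normalize as for (7). Let $D$ be a Gaussian matrix with $m_0=\lceil1+\beta\rceil\le\beta^2$ columns. A bad point with $\mathrm{tr}\,Y\le0$ is cut off by the first column with probability at least $1/60$.

For any other bad point, use the eigenbasis in (8), and let $a^T$ be the first row of $D$. Then $Da/|a|=(|a|,g')$, where $g'$ is standard Gaussian and independent of $a$. By Lemma 3, with probability at least $60^{-2}$ we have both $|a|^2\ge m_0$ and $Z\le\mathbb EZ$. In that case the point is cut off. Lemma 1(a), applied to the coefficients of the characteristic polynomial, shows that $O(k\log(2m_0))=O(k^2)$ cuts suffice.

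For the lower bound we first construct one factor. Let $z=(z^1,\dots,z^q)$ with $z^i\in\mathbb R^s$. On $(\mathbb R^{s+1})^{\otimes q}$, let $F(z)$ be the sum over $i$ of the matrix

$$\begin{bmatrix}0&(z^i)^T\\ z^i&0\end{bmatrix}$$

acting on the $i$th tensor factor. Then $\lambda_{\max}(F(z))=\|F(z)\|=\sum_i|z^i|=:\|z\|_E$. So the pencil $tI-F(z)$ describes the cone $\|z\|_E\le t$.

Put $s_0=2^{200}$, and suppose that $s\ge s_0$ and $m\le s^{q/200}$. Let $D$ have at most $m$ orthonormal columns, and let $f_D(z)=\lambda_{\max}(D^TF(z)D)$. We claim that for a standard Gaussian $z$,

$$\Pr[f_D(z)\ge0.3\,q\sqrt s]\le\exp(-qs/200). \tag{9}$$

Let $P_i$ be the projection onto $(0,z^i)$ acting on the $i$th factor, and let $\Sigma=\sum_iP_i$. For a unit vector $u$,

$$u^TF(z)u\le2\sum_i|z^i|\,|P_iu|\le2|z|\sqrt{u^T\Sigma u}.$$

The $P_i$ are independent and act on different factors, and $\mathbb EP_i\preceq I/s$. Therefore

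$$\mathbb E\,s^\Sigma=\prod_i\big(I+(s-1)\mathbb EP_i\big)\preceq2^qI.$$

Jensen's inequality gives $s^{\lambda_{\max}(D^T\Sigma D)}\le\mathrm{tr}(D^Ts^\Sigma D)$. A second application gives

$$\mathbb E\,\lambda_{\max}(D^T\Sigma D)\le\frac{\log(2^qm)}{\log s}\le\frac q{100}.$$

By Cauchy–Schwarz, $\mathbb Ef_D\le0.2\,q\sqrt s$. The function $f_D$ is $\sqrt q$-Lipschitz, so Gaussian concentration proves (9).

Now take $J=\lceil2\epsilon\rceil$ diagonal copies of this pencil, and suppose that $N$ cuts of order at most $m$ have error at most $\epsilon$. Their restrictions to one factor are cuts of order at most $m$ for that factor. By Lemma 2, for some factor the restricted cuts satisfy $\max_Df_D(z)\ge\|z\|_E/2$ for all $z$. Since $\mathbb E\|z\|_E\ge q\sqrt{2s/\pi}$, concentration gives $\|z\|_E\ge0.6\,q\sqrt s$ with probability at least $1/2$. By (9),

$$N\ge\tfrac12\exp(qs/200). \tag{10}$$

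It remains to choose $q$ and $s$. Put $n=\lfloor\mu/J\rfloor-1$, which exceeds $s_0$ when $c$ is small. Let $q$ be the largest integer with

$$1\le q\le n/s_0,\qquad(\lfloor n/q\rfloor+1)^q\le r/J.$$

The value $q=1$ qualifies. Put $s=\lfloor n/q\rfloor$. The product pencil has at most $k$ variables and order at most $r$, and $qs\ge n/2$.

By maximality, either $q+1>n/s_0$ or $(s+1)^{q+1}>r/J$. We have $\log\beta\le\mu/\epsilon$ and $\beta\le r/\epsilon$, so in both cases $q\log s$ is at least an absolute constant times $\log\beta$. For small $c$, the condition $m\le\beta^c$ thus implies $m\le s^{q/200}$. Then (10) gives $N\ge\exp(c\mu/\epsilon)$. □

## 7 Conclusions

The number of cuts needed for a cone of tangents depends on how the approximation is measured. If negative eigenvalues are counted, §4 shows that one nonpolyhedral cut suffices, with an order independent of the nullity. Linear cuts may fail altogether. If distance is measured, §6 shows that at fixed accuracy the worst-case number of linear cuts is exponential in $\min(k,r)$. Cuts of order up to a small fixed power of $\min(r,2^k)$ do not avoid this growth.

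Two questions remain open. The exponent of $1/\eta$ is $k2^k$ in Theorem 2, while Theorem 5 shows only that it must grow linearly in $k$. Also, Clarkson's algorithm turns nets into exact solutions of linear programs by repeatedly adding the violated constraints. We have not proved a semidefinite analogue of that step, so Theorem 3 does not give an exact algorithm for $(SDD)$.
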